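# Learning to Incentivize a Population with Unobserved Rewards: Latent-Class Logit Demand Is Learnable from Polynomially Many Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal posts an incentive for each of $n$ arms, an agent picks the arm that maximizes reward plus incentive, and the principal sees only that choice and her own reward. Dogan, Shen and Aswani (2023) study this game with one permanent agent. We study a population whose members appear once and follow the latent-class logit model: $K$ unknown reward vectors, with unknown frequencies, perturbed by Gumbel terms of an unknown common scale. Recovering these vectors can take a number of rounds exponential in $K$. We prove that $\mathrm{poly}(n,K)\cdot\widetilde O(\varepsilon^{-2})$ rounds nevertheless suffice to predict every choice probability, at every incentive vector, within $\varepsilon$. No separation, genericity or minimum frequency is assumed. The estimator collects approximate linear relations that hold across the population. Its analysis rests on an identity that squares the error of a low-rank approximation. We obtain a policy with regret $\mathrm{poly}(n,K)\cdot\widetilde O(T^{2/3})$, and we prove that $2/3$ is the best exponent compatible with polynomial constants. The guarantees are statistical: the polynomials have high degree, and we make no claim about running time.

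## 1. Introduction

Incentive programs usually address many people at once. A health plan posts rewards for adherence, a conservation agency posts payments for land uses, and a retailer posts discounts. Each participant knows his own preferences and makes one choice. The designer sees the choice but not the preferences behind it.

Dogan et al. (2023) formalize learning from such choices for a single perfect-knowledge agent. Every choice imposes linear inequalities on the agent's hidden reward vector, and their estimator intersects these inequalities. Their numerical study has a heterogeneous population of patients, but each patient is learned separately over 2,100 weeks. They name multi-agent settings as a direction for further work.

When anonymous agents appear only once, inequalities from different rounds concern different reward vectors and cannot be intersected. Estimating the mixture of reward vectors can cost exponentially many rounds in the number of types. Treating demand as a generic smooth function costs exponentially many rounds in the number of arms. This leaves two questions.

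1. Can the principal learn the population's response to *every* incentive vector from polynomially many choices, even when the types cannot be recovered?
2. What regret can she guarantee with polynomial dependence on the numbers of arms and types?

We answer both for the latent-class logit model with a common sensitivity to money.

### 1.1. Motivating Applications

**Adherence and conservation programs.** Patients and landowners fall into segments that the payer cannot observe. A payer who compares payment schedules under changing budgets needs predictions for schedules that were never tried. Accuracy on average over the tested schedules is insufficient, because an optimizer may select exactly the schedule at which the prediction is wrong.

**Multi-product pricing.** An incentive is a discount from a list price. Our model is therefore also a pricing model with latent customer segments, of the kind used in marketing since Kamakura and Russell (1989). The first question asks whether price experiments can reveal the whole demand system without tracking customers.

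### 1.2. Main Contributions and Outline

***A uniformly consistent estimator.*** Section 2 proves the main result, Theorem 2: all choice probabilities can be learned within $\varepsilon$ in $\mathrm{poly}(n,K)\cdot\widetilde O(\varepsilon^{-2})$ rounds. To our knowledge, this is the first uniform guarantee for arbitrary mixtures of logits that is polynomial in both $n$ and $K$. It follows from a general result on learning expectations of products, Theorem 1. It extends to classes that vary continuously along a few unknown directions.

***Low-regret incentives.*** Section 3 gives a policy with regret $\mathrm{poly}(n,K)\cdot\widetilde O(T^{2/3})$.

***Limits.*** Section 4 shows that no bound $\mathrm{poly}(n,K,1/\sigma)\,T^{\beta}$ with $\beta<2/3$ is possible, where $\sigma$ is the Gumbel scale. It also shows that polynomial learnability fails if the Gumbel terms are replaced by arbitrary independent ones.

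Section 5 concludes. All proofs are in the Appendix.

### 1.3. Related Literature

***Repeated Principal-Agent Models.*** For one agent, Scheid et al. (2024) obtain regret $\widetilde O(\sqrt{nT})$, and Liu and Ratliff (2025) allow the agent to learn. The closest work on populations is Liu et al. (2025). They obtain $\widetilde O(K\sqrt T)$ when each type's best responses are known. For unknown smooth responses, which include logit responses, they obtain regret of order $T^{(n+1)/(n+2)}$. Their arrivals are adversarial, whereas ours are independent. Bollini et al. (2026) prove a strong negative result for general Stackelberg games with unknown types and action feedback. Ai et al. (2026) show that the optimal exponent in hidden-action contract design tends to one with the number of outcomes.

***Learning Choice Models.*** Chierichetti et al. (2026) learn a single logit on all assortments from $O(n\log n/\varepsilon^2)$ choices. Results for mixtures cover two components (Chierichetti et al. 2018, Tang 2020), impose nondegeneracy conditions (Oh and Shah 2014), or use repeated observations of each customer (Hu et al. 2022). Susan et al. (2022) study active learning of mixtures of rankings. Castiglioni et al. (2026) approximate general multivariate distribution functions from one-bit queries, at a cost exponential in the dimension.

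***Prediction Without Parameter Recovery.*** Chen et al. (2016) interpolate sparse one-dimensional signals without a frequency gap. Liu and Moitra (2025) learn low-rank sequence distributions in total variation. Our proofs use maximal-volume submatrices (Goreinov and Tyrtyshnikov 2001), barycentric spanners (Awerbuch and Kleinberg 2008), and the determinant argument that bounds linear eluder dimension (Russo and Van Roy 2013). Describing a support through vanishing functions goes back to Möller and Buchberger (1982); see also Lasserre and Pauwels (2019). Our error-squaring identity has the telescoping form of doubly robust policy evaluation (Jiang and Li 2016). The new step is to use it to bound approximate rank, which stops errors from compounding across arms.

### 1.4. Mathematical Notation

We write $[n]=\{1,\dots,n\}$ and $\nu(f)=\int f\,d\nu$. Unit vectors are Euclidean. The notation $\widetilde O$ hides fixed powers of logarithms of the problem parameters, including the inverse accuracy, the inverse failure probability and $1/\sigma_0$.

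A *spanner* of a bounded set in a $d$-dimensional space is a list of at most $d$ of its elements that generates every element with coefficients in $[-2,2]$. One always exists: take a basis of the span, drawn from the set, whose absolute determinant is at least half the supremum, and apply Cramer's rule.

## 2. The Population Game and Principal's Estimation

### 2.1. The Repeated Game with Hidden Types

There are $n\ge2$ arms and at most $K$ types. Type $k$ has frequency $w_k$ and reward vector $\mathbf r^k\in[0,1]^n$. In round $t$, the principal posts $\boldsymbol\pi_t\in\mathbb R_+^n$. A new agent arrives, with a type $k_t$ drawn independently from $\mathbf w$, and chooses
$$i_t=\arg\max_{a\in[n]}\ \big(r^{k_t}_a+\sigma\xi_{t,a}+\pi_{t,a}\big).$$
The $\xi_{t,a}$ are independent standard Gumbel variables, known to the agent, and $\sigma\in[\sigma_0,1]$. Arm $a$ is thus chosen with probability
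$$p_a(\boldsymbol\pi)=\sum_{k=1}^K w_k\,\frac{e^{(r^k_a+\pi_a)/\sigma}}{\sum_b e^{(r^k_b+\pi_b)/\sigma}}.$$

The principal observes $i_t$ and pays $\pi_{t,i_t}$. She also observes her own reward, which is $\theta_{i_t}\in[0,1]$ plus independent, centered, 1-sub-Gaussian noise. She knows $n$, $K$ and $\sigma_0>0$. She does not know $\mathbf w$, the $\mathbf r^k$, $\sigma$ or $\boldsymbol\theta$, and she never observes a type.

A standard moment-matching construction (cf. Moitra and Valiant 2010) shows why she should not try to recover the types.

**Example 1.** Let $n=2$, $\sigma=1$ and $l=2K-1$. Give the reward vector $(0,j/l)$ weight $2^{1-l}\binom lj$, for $0\le j\le l$. The even $j$ form one $K$-type population and the odd $j$ form another. Their supports are $1/l$ apart.

Their choice probabilities differ by $2^{1-l}$ times an $l$-th finite difference, with step $1/l$, of $x\mapsto1/(1+e^x)$. This function is bounded by 1 for $|\mathrm{Im}\,x|\le3/2$. By Cauchy's estimate, the difference is at most $2^{1-l}l^{-l}l!(2/3)^l\le2\cdot3^{-l}$ at every incentive vector. Telling the populations apart therefore takes exponentially many rounds.

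### 2.2. The Estimator

Fix an arm $a$. For $b\ne a$, put $s^k_b=r^k_b-r^k_a$ and $x_b=\pi_b-\pi_a$. For $\omega=(\zeta,\mathbf s,\sigma')$ with $\zeta\ge0$ and $\sigma'>0$, define
$$g_{b,x}(\omega)=\exp\!\big(-\zeta e^{(x+s_b)/\sigma'}\big),\qquad f_{\mathbf x}=\prod_{b\ne a}g_{b,x_b},$$
with $g_{b,-\infty}=1$. Let $\nu$ be the law of $(\zeta,\mathbf s^k,\sigma)$, where $k\sim\mathbf w$ and $\zeta$ is an independent standard exponential variable. Then
$$p_a(\boldsymbol\pi)=\varphi(\mathbf x):=\sum_k\frac{w_k}{1+\sum_{b\ne a}e^{(x_b+s_b^k)/\sigma}}=\nu(f_{\mathbf x}).\tag{1}$$
Define $x\oplus_u x'=u\log(e^{x/u}+e^{x'/u})$, coordinatewise for vectors. Then
$$\nu(f_{\mathbf x}f_{\mathbf x'})=\varphi(\mathbf x\oplus_\sigma\mathbf x').\tag{2}$$

By (2), an inner product in $L^2(\nu)$ is itself a choice probability. The resulting Gram matrices have low approximate rank. Their approximate null vectors give combinations of the $f_{\mathbf x}$ that nearly vanish on most of the population. The estimator uses only the following consequences of this structure.

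**Assumption 1.** Let $\nu$ be an unknown probability measure on a known space $\Omega$. Let $\mathcal G_1,\dots,\mathcal G_n$ be known families of measurable functions $\Omega\to[0,1]$, each containing the constant 1. Write
$$\mathcal M_j=\{g_1\cdots g_j:g_i\in\mathcal G_i\},\qquad \mathcal M_0=\{1\},\qquad \mathcal M_{n+1}=\mathcal M_n.$$
For integers $D,S\ge1$ and some $\delta\in(0,1)$:

- **(a) Simple factors.** Every $g\in\mathcal G_j$ is uniformly within $\delta$ of a known linear space $\mathcal W_j$ of dimension at most $D$ that contains the constants.
- **(b) Means.** Given $f\in\mathcal M_n$, an oracle returns $\nu(f)$ within $\delta$.
- **(c) Relations.** Given $f_1,\dots,f_S\in\mathcal M_n$, an oracle returns a unit vector $\mathbf c$ with $\nu\big((\sum_ic_if_i)^2\big)\le\delta$.

Set $d=nS^2D^2$, and let $m$ be the least positive integer with $2^m>(1+4m^2S/\delta)^d$. Then $m=O(d\log(2d/\delta))$. Also set
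$$\lambda=8S^{3/2},\qquad H=20n\lambda^2,\qquad \tau=\frac1{mSH^2}.$$
The next lemma decides which relations to request.

**Lemma 1.** *For any bounded function $A:\mathcal F\times Z\to\mathbb R$, at least one of the following holds.*

1. *There are $f_1,\dots,f_S\in\mathcal F$ such that every unit vector $\mathbf c$ satisfies $|\sum_ic_iA(f_i,\omega)|\ge4$ for some $\omega\in Z$.*
2. *There are $k<S$ and $f_1,\dots,f_k\in\mathcal F$ such that every $A(f,\cdot)$ is uniformly within $2\lambda$ of a linear combination of the $A(f_i,\cdot)$.*

**Algorithm 1 (Principal's Relation Estimator).**

1. Let $Q$ be the constant function $\delta$. Record $Q_0=Q$ and $Z_0=\{Q_0\le\tau\}$.
2. For stages $j=1,\dots,n$:
   - (a) Let $Z=\{\omega:Q(\omega)\le\tau\}$. Apply Lemma 1 to $A(f,\omega)=f(\omega)/\sqrt{Q(\omega)}$ on $\mathcal M_j\times Z$.
   - (b) If alternative 1 holds, request a relation $\mathbf c$ among $f_1,\dots,f_S$. Add $(\sum_ic_if_i)^2$ to $Q$ and return to (a).
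   - (c) Otherwise record $Q_j=Q$ and $Z_j=Z$, and end the stage.
3. Take the approximations $\tilde f$ from Proposition 1 below, with $j=n$. Choose a spanner $(\tilde f_i\mathbf 1_{Z_n})_i$ of $\{\tilde f\mathbf 1_{Z_n}:f\in\mathcal M_n\}$, and request the means $\hat\nu(f_i)$.
4. For $f\in\mathcal M_n$, write $\tilde f\mathbf 1_{Z_n}=\sum_i\alpha_i\tilde f_i\mathbf 1_{Z_n}$ with $|\alpha_i|\le2$. Estimate $\nu(f)$ by $\sum_i\alpha_i\hat\nu(f_i)$.

Like the estimator of Dogan et al. (2023), this is a set-membership method. The set $Z$ takes the place of their polytope. It may remain large, but it holds most of the population, and on it the products nearly lie in a space of low dimension.

### 2.3. Consistency Without Identifiability

The difficulty is to show that each stage ends quickly. Stage $j$ yields a low-dimensional approximation with error $2\lambda\sqrt Q$. A relation in the next stage is guaranteed a violation of only $4\sqrt Q$, which that error would swamp. Raising the threshold at every stage would lose a factor exponential in $n$. The product structure lets us square the error instead.

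**Proposition 1 (Error Squaring).** *Suppose stage $j\in\{0,\dots,n\}$ has ended. There is a known linear space $\mathcal E_j$ of dimension at most $d$ such that every $f\in\mathcal M_{j+1}$ has some $\tilde f\in\mathcal E_j$ with*
$$|f-\tilde f|\le HQ_j\quad\text{on }Z_j.$$

**Proposition 2.** *Each stage requests fewer than $m$ relations.*

**Theorem 1.** *Under Assumption 1, Algorithm 1 requests fewer than $nm$ relations and at most $d$ means. It estimates $\nu(f)$ for all $f\in\mathcal M_n$ with error at most*
$$5dnm^2SH^2\delta=O\!\big(n^6S^{13}D^6\log^2(2d/\delta)\big)\,\delta.$$

The error is linear in $\delta$, although a relation has $L^2$ norm up to $\sqrt\delta$. This second use of error squaring produces the rate $\varepsilon^{-2}$.

It remains to realize Assumption 1 in the game. Fix $\eta\in(0,1/4]$, and put $X=1+\log(2n/\eta)$ and $\Lambda=\log(nK/(\eta\sigma_0))$. A *measurement* returns $\varphi(\mathbf x)$ within $\eta$ at a chosen $\mathbf x\in[-\infty,X+1]^{n-1}$.

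**Proposition 3.** *For each $b\ne a$, $O(K\Lambda^2)$ measurements yield a set $\mathcal X_b\subseteq[-X,X]$ and a number $0<\ell_b\le\sigma$ with two properties.*

- *Every $x\in\mathbb R$ has a known $x'\in\mathcal X_b$ with $\nu(|g_{b,x}-g_{b,x'}|)\le5\eta$.*
- *On $\{\sigma'\ge\ell_b\}$, the functions $g_{b,x}$ with $x\in\mathcal X_b\cup\{-\infty\}$ are uniformly within $\eta$ of a known space of dimension $O(K\Lambda^2)$ that contains the constants.*

Equation (2) involves the unknown $\sigma$. The next result finds a relation without estimating it.

**Proposition 4.** *There is $S=O(K\Lambda^4)$ such that, for any $\mathbf x^1,\dots,\mathbf x^S\in[-\infty,X]^{n-1}$, $O(S^2\Lambda^2)$ measurements yield a unit vector $\mathbf c$ with*
$$\nu\Big(\big(\textstyle\sum_ic_if_{\mathbf x^i}\big)^2\Big)=O(K\Lambda^7)\,\eta.$$

**Theorem 2 (Uniform Finite-Sample Bound).** *For all $\varepsilon,\alpha\in(0,1/2)$, there is an adaptive experiment with $\widetilde O(n^{15}K^{46}\varepsilon^{-2})$ rounds whose output $\hat p$ satisfies, for every population in Section 2.1,*
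$$\mathbb P\Big(\sup_{\boldsymbol\pi\in\mathbb R_+^n}\ \max_{a\in[n]}\ |\hat p_a(\boldsymbol\pi)-p_a(\boldsymbol\pi)|\le\varepsilon\Big)\ge1-\alpha.$$
*All posted incentives are $O(\log(nK/(\varepsilon\sigma_0)))$.*

We have not optimized the powers of $n$ and $K$. The dependence on $1/\sigma_0$ is polylogarithmic, so nearly deterministic types are covered. The proof also allows a continuum of types.

**Corollary 1.** *Fix $q\ge1$. Suppose that agents in class $k$ have reward vectors $\mathbf r^k+\sum_{j\le q}\kappa_j\mathbf u^{k,j}\in[0,1]^n$. Here the directions satisfy $\|\mathbf u^{k,j}\|_\infty\le1$ and are unknown, and $\boldsymbol\kappa$ has an arbitrary unknown distribution on $[0,1]^q$ in each class. Then Theorem 2 holds with $K\sigma_0^{-q}$ in place of $K$, with constants and logarithmic powers depending on $q$.*

## 3. Principal's Incentive Policy

### 3.1. Estimate, Then Commit

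The principal's expected net reward and regret are
$$V(\boldsymbol\pi)=\sum_ap_a(\boldsymbol\pi)(\theta_a-\pi_a),\qquad \mathrm{Regret}(T)=T\sup_{\boldsymbol\pi\in\mathbb R_+^n}V(\boldsymbol\pi)-\mathbb E\sum_{t\le T}V(\boldsymbol\pi_t).$$

**Algorithm 2.** Set $\varepsilon=(n^{14}K^{46}/T)^{1/3}$. If $\varepsilon\ge1/2$, always post zero. Otherwise do the following until time runs out.

1. Run the experiment of Theorem 2 with $\alpha=1/T$.
2. For each arm $a$, post $2+\log n$ on $a$ alone for $O(\varepsilon^{-2}\log(nT))$ rounds. Let $\hat\theta_a$ be the mean reward observed on $a$, clipped to $[0,1]$.
3. Commit to an $\varepsilon$-maximizer of $\hat V(\boldsymbol\pi)=\sum_a\hat p_a(\boldsymbol\pi)(\hat\theta_a-\pi_a)$ over $[0,1]^n$.

### 3.2. Regret Bound

**Theorem 3.** *Algorithm 2 satisfies $\mathrm{Regret}(T)=\widetilde O(n^6K^{16}T^{2/3})$.*

## 4. Limits of the Principal's Learning

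Since logit demand is analytic, one might expect square-root regret. This is incompatible with polynomial constants. A rare group of agents can favor one of many equally good incentive vectors while remaining almost invisible at all the others.

**Theorem 4.** *Fix an integer $L\ge2$. For every sufficiently large integer $q$, let $T=q^{3L}$ and $\sigma=q^{-3}$. There are $n,K\le q^3$ such that every policy has regret at least $T^{2/3}/q^3$ on some population, even if it knows $\sigma$ and $\boldsymbol\theta$. Consequently, no guarantee $O((nK/\sigma)^CT^\beta)$ holds with constants $C$ and $\beta<2/3$.*

The construction uses the vertex-cover pricing gadget of Guruswami et al. (2005). It does not exclude square-root regret with superpolynomial constants.

Our estimator uses the Gumbel law through (2). Independence across arms is not enough. The next result adapts the hidden-parity construction for mixtures of subcubes (see Chen and Moitra 2019).

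**Proposition 5.** *Suppose instead that each type draws its $n$ rewards independently from arbitrary distributions on $[0,1]$, with ties broken by index. Let $K=2^{L-1}$, where $1\le L<n$. Estimating all choice probabilities within $1/(6K)$, with probability $2/3$, requires at least $\binom{n-1}{L}/(3n)$ rounds in the worst case.*

## 5. Conclusion and Future Directions

A principal can learn how a latent-class logit population responds to every incentive vector without learning who is in it. Polynomially many single choices suffice, and the best regret exponent with polynomial constants is $2/3$.

Three questions remain open. The first is the true polynomial dependence on $n$ and $K$, since our bounds are far too large for direct use. The second is whether estimation can be done in polynomial time; Algorithm 1 searches over very large sets. The third is whether each type may have its own scale $\sigma_k$, in which case (2) fails.

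## Appendix. Proofs of All Results

### A.1. Results in Section 2

**Proof of Lemma 1.** Give each $k\times k$ submatrix $B$ of $A$, for $0\le k\le S$, the score $|\det B|/\lambda^k$. The empty matrix has score 1. Choose $B$ whose score is at least half the supremum, which is finite.

Suppose $k=S$. Comparing $B$ with its minors shows that every entry of $B^{-1}$ has absolute value at most $2/\lambda$. Hence $\|B^{-1}\|_{\rm op}\le2S/\lambda$. For a unit vector $\mathbf c$, this gives $\|\mathbf c^\top B\|_\infty\ge\lambda/(2S^{3/2})=4$.

Suppose $k<S$. Given $f$, take the combination of the chosen rows that agrees with $A(f,\cdot)$ on the chosen columns. Its residual at $\omega$ is $\pm\det B'/\det B$, where $B'$ is $B$ bordered by row $f$ and column $\omega$. Comparing scores bounds this by $2\lambda$. ∎

**Proof of Proposition 1.** For $j=0$, take $\mathcal E_0=\mathcal W_1$. Now let $j\ge1$. All inequalities below hold pointwise on $Z_j$. Put $e=2\lambda\sqrt{Q_j}$, so that $e\le2\lambda\sqrt\tau\le1$.

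Since the stage has ended, alternative 2 of Lemma 1 holds. After adding the constants, we have a space $\mathcal U$ of dimension at most $S$ that approximates every member of $\mathcal M_j$ within $e$.

Let $f=g_1\cdots g_j$. Its prefixes $f_{\le i}=g_1\cdots g_i$ and suffixes $f_{>i}=g_{i+1}\cdots g_j$ belong to $\mathcal M_j$, because every family contains 1. Choose $u_i,v_i\in\mathcal U$ with
$$u_0=1,\qquad |u_i-f_{\le i}|\le e,\qquad |v_i-f_{>i}|\le e.$$
Then $|u_i|,|v_i|\le2$ and $|u_{i-1}g_i-u_i|\le2e$. Telescoping gives
$$f=u_j+\sum_{i=1}^j(u_{i-1}g_i-u_i)f_{>i}.$$
Choose $\hat g_i\in\mathcal W_i$ within $\delta$ of $g_i$, and define
$$\bar f=u_j+\sum_{i=1}^j(u_{i-1}\hat g_i-u_i)v_i.$$
This function lies in $\sum_{i\le j}\mathrm{span}(\mathcal U\cdot\mathcal W_i\cdot\mathcal U)$, which has dimension at most $nS^2D$. Subtracting the two displays gives
$$f-\bar f=\sum_{i=1}^j(u_{i-1}g_i-u_i)(f_{>i}-v_i)+\sum_{i=1}^ju_{i-1}(g_i-\hat g_i)v_i.$$
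Since $\delta\le Q_j$, we obtain $|f-\bar f|\le2ne^2+4n\delta\le9n\lambda^2Q_j$. This settles the case $j=n$.

For $j<n$, approximate $fg_{j+1}$ by $\bar f\hat g_{j+1}$. The dimension grows by a factor of at most $D$. The error is at most $2|f-\bar f|+\delta\le HQ_j$. ∎

**Proof of Proposition 2.** Assume inductively that stage $j$ has ended. Suppose that stage $j+1$ obtains $m$ relation functions $h_1,\dots,h_m$, each of the form $\sum_ic_if_i$. Since $Q$ only increases, Lemma 1 gives points $\omega_1,\dots,\omega_m\in Z_j$ with
$$h_i(\omega_i)^2\ge16\Big(Q_j(\omega_i)+\sum_{l<i}h_l(\omega_i)^2\Big).$$
Define $Y_{li}=h_l(\omega_i)/\sqrt{Q_j(\omega_i)}$ and $a_i=(1+\sum_{l<i}Y_{li}^2)^{1/2}$. Then $|Y_{ii}|\ge4a_i$ and $|Y_{li}|\le\sqrt{S/\delta}$.

By Proposition 1, each $h_l$ is within $\sqrt S HQ_j$ of $\mathcal E_j$ on $Z_j$. Hence there is a matrix $\tilde Y$ of rank at most $d$ with
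$$|\tilde Y_{li}-Y_{li}|\le\sqrt SH\sqrt\tau=m^{-1/2}.$$
It follows that
$$\Big(1+\sum_{l<i}\tilde Y_{li}^2\Big)^{1/2}\le a_i+1\le4a_i-1\le|\tilde Y_{ii}|.\tag{3}$$

Let $\mathbf y_l$ be row $l$ of $\tilde Y$, and let $G_i=I+\sum_{l<i}\mathbf y_l\mathbf y_l^\top$. Cauchy–Schwarz gives $\tilde Y_{ii}^2\le(\mathbf y_i^\top G_i^{-1}\mathbf y_i)\,(G_i)_{ii}$. By (3), $\mathbf y_i^\top G_i^{-1}\mathbf y_i\ge1$, so $\det G_{i+1}\ge2\det G_i$. The entries of $\tilde Y$ are at most $2\sqrt{S/\delta}$ in absolute value. Therefore
$$2^m\le\det(I+\tilde Y^\top\tilde Y)\le(1+4m^2S/\delta)^d,$$
which contradicts the choice of $m$. ∎

**Proof of Theorem 1.** The query counts follow from Propositions 1 and 2. By Assumption 1(c),
$$\nu(Q_n)\le\delta+n(m-1)\delta\le nm\delta.$$
For $f\in\mathcal M_n$, we have $|f-\tilde f\mathbf 1_{Z_n}|\le Q_n/\tau$ on all of $\Omega$. On $Z_n$ this holds because $H\le1/\tau$. Off $Z_n$ it holds because $f\le1<Q_n/\tau$.

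The functions $\tilde f\mathbf 1_{Z_n}$ are bounded by 2, so the spanner exists. With its coefficients,
$$\Big|f-\sum_i\alpha_if_i\Big|\le(1+2d)\,Q_n/\tau\quad\text{on }\Omega.$$
Integrating and adding the errors of the mean oracle gives a total error of at most $(1+2d)nm\delta/\tau+2d\delta\le5dnm\delta/\tau$. ∎

**Two approximation facts.** Let $N=\lceil\log_2(4/\eta)\rceil$. The *disc of an interval* $I$ is the complex disc of radius $|I|$ about its midpoint. Suppose $\psi$ is analytic and bounded by 1 on this disc.

- **(F1)** By Cauchy's estimate, the Taylor polynomial of degree $N-1$ approximates $\psi$ on $I$ within $2^{1-N}\le\eta/2$.
- **(F2)** Interpolation at $N$ Chebyshev nodes has sup-norm operator norm at most $1+\log N\le N$ (Rivlin 1990). By (F1), the interpolant is within $N\eta$ of $\psi$ on $I$. If the node values have errors of at most $\eta$, it is within $2N\eta$.

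We also use repeatedly that $\mathrm{Re}\,e^z\ge0$ whenever $|\mathrm{Im}\,z|\le3/2$.

**Proof of Proposition 3.** The function
$$F(x)=\nu(g_{b,x})=\sum_k\frac{w_k}{1+e^{(x+s^k_b)/\sigma}}$$
is decreasing. It can be measured by setting the other coordinates to $-\infty$. Call an interval *heavy* if the measured drop of $F$ across it exceeds $3\eta$, and *light* otherwise.

Put $J=2KN$. Start with $[-X,X]$ and bisect all heavy intervals, level by level. Stop at the first level at which more than $J$ intervals are heavy or the interval length is at most $\sigma_0$. Let $\ell_b$ be that length. There are $O(\Lambda)$ levels, with at most $2J$ intervals on each.

A heavy interval has true drop greater than $\eta$. It therefore meets one of the $K$ windows $\{x:|x+s_b^k|\le\sigma\log(1/\eta)\}$. At a level of length at least $\sigma$, each window meets at most $2\log(1/\eta)+2\le2N$ intervals. Thus either stopping condition implies $\ell_b\le\sigma$.

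Let $\mathcal X_b$ consist of all measured endpoints and all heavy intervals of the last level. Since $g_{b,x}$ is pointwise monotone in $x$,
$$\nu(|g_{b,x}-g_{b,x'}|)=|F(x)-F(x')|.$$
Rounding a point of a light interval to an endpoint therefore costs at most $5\eta$. Rounding a point outside $[-X,X]$ to the nearer end costs at most $e^{1-X}\le\eta$.

Finally, let $\sigma'\ge\ell_b$. On the disc of a last-level interval, $x\mapsto g_{b,x}(\omega)$ is analytic and bounded by 1. By (F1), its first $N$ Taylor coefficients, as functions of $\omega$, span an $\eta$-approximation on that interval. Add the constant 1 and one function for each endpoint. The dimension is $O(JN+J\Lambda)=O(K\Lambda^2)$. ∎

**Proof of Proposition 4.** Let $\Gamma(u)$ be the matrix with entries $\varphi(\mathbf x^i\oplus_u\mathbf x^l)$. By (2), $\Gamma(\sigma)$ is the Gram matrix of the $f_{\mathbf x^i}$.

*Step 1: $\Gamma(\sigma)$ is entrywise within $\eta$ of a matrix of rank at most $R=KN^2$.* It is the $\mathbf w$-average of $K$ one-type matrices. Each has entries $1/(B_i+A_l)$, where
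$$A_l=\sum_{b\ne a}e^{(x^l_b+s^k_b)/\sigma}\ge0,\qquad B_i=1+A_i.$$
Replace the rows with $B_i>2^N$ by zero. Group the other rows according to the interval $[2^j,2^{j+1}]$, $0\le j<N$, that contains $B_i$. On the disc of that interval, $B\mapsto1/(B+A_l)$ is bounded by 2. By (F1), each group of rows is within $\eta$ of a matrix of rank at most $N$. Summing over groups and averaging over types proves the claim.

*Step 2: interpolation in $u$.* Cover $[\sigma_0,1]$ by $O(\Lambda)$ consecutive intervals $[\ell,3\ell/2]\subseteq(0,1]$. Measure all entries of $\Gamma$ at the $N$ Chebyshev nodes of each interval. Let $N'=O(\Lambda^2)$ be the total number of nodes, and let $\hat\Gamma(u)$ be the piecewise interpolant. The matrices $\hat\Gamma(u)$ form a bounded set in a space of dimension at most $N'$.

We need accuracy only on the interval containing $\sigma$. On its disc, $|\mathrm{Im}\,u|\le\sigma/2$ and $|\mathrm{Im}\,u|\le\mathrm{Re}\,u$. For finite $x,x'$ with $\Delta=|x-x'|$, write
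$$x\oplus_ux'=\max(x,x')+\chi(u),\qquad \chi(u)=u\log(1+y),\qquad y=e^{-\Delta/u}.$$
If either argument is $-\infty$, there is no dependence on $u$.

Put $\gamma=\mathrm{Re}(\Delta/u)\ge|\mathrm{Im}(\Delta/u)|$. If $\gamma\le3/2$, then $\mathrm{Re}\,y\ge0$. Otherwise $|y|<1/4$. In both cases $\mathrm{Re}(1+y)\ge3/4$ and $|1+y|\le2$. So $\chi$ is analytic on the disc, and
$$|\chi'(u)|=\Big|\log(1+y)+\frac{(\Delta/u)\,y}{1+y}\Big|\le2+\tfrac43\sqrt2\,\gamma e^{-\gamma}\le3.$$
Since $\chi$ is real on the real axis, $|\mathrm{Im}\,\chi(u)|\le3\sigma/2$. Every exponential in (1) then has nonnegative real part. The entries of $\Gamma(u)$ are therefore analytic and bounded by 1 on the disc. By (F2), $\hat\Gamma(\sigma)$ is entrywise within $2N\eta$ of $\Gamma(\sigma)$.

*Step 3: one relation for all plausible scales.* Call $u$ *plausible* if $\hat\Gamma(u)$ is entrywise within $3N\eta$ of a matrix of rank at most $R$. By Steps 1 and 2, $\sigma$ is plausible. Choose a spanner $(\hat\Gamma(u_i))_i$ of the matrices at plausible scales. It has at most $N'$ elements.

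Set $S=RN'+1$. The low-rank approximations of the spanner elements then have a common unit null vector $\mathbf c$. Thus $|\mathbf c^\top\hat\Gamma(u_i)\mathbf c|\le3SN\eta$ for each $i$. Expanding $\hat\Gamma(\sigma)$ in the spanner gives
$$\mathbf c^\top\Gamma(\sigma)\mathbf c\le2N'\cdot3SN\eta+2SN\eta=O(K\Lambda^7)\,\eta.\qquad∎$$

**Proof of Theorem 2.** To measure $\varphi(\mathbf x)$, first raise all coordinates below $-X$ to $-X$. By (1), this changes $\varphi$ by at most $ne^{1-X}=\eta/2$. Then post $\pi_a=X$ and $\pi_b=X+x_b$, which lie in $[0,2X+1]$, and record the frequency of arm $a$. By Hoeffding's inequality, $O(\eta^{-2}\log(1/\alpha'))$ rounds give a valid measurement with conditional probability at least $1-\alpha'$.

Suppose that all measurements are valid. For each $a$, apply Proposition 3 to every $b\ne a$, and set
$$\Omega=\{(\zeta,\mathbf s,\sigma'):\sigma'\ge\max_b\ell_b\},\qquad \mathcal G_b=\{g_{b,x}:x\in\mathcal X_b\cup\{-\infty\}\},\qquad \mathcal G_a=\{1\}.$$
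The measure $\nu$ is supported on $\Omega$. By Propositions 3 and 4, Assumption 1 holds with $D=O(K\Lambda^2)$, $S=O(K\Lambda^4)$ and $\delta=O(K\Lambda^7)\eta$.

Given $\boldsymbol\pi$, round each $x_b=\pi_b-\pi_a$ as in Proposition 3. Let $\hat p_a(\boldsymbol\pi)$ be Algorithm 1's estimate for the resulting product. All factors lie in $[0,1]$, so rounding changes the mean by at most $5n\eta$. By Theorem 1, the total error is $\widetilde O(n^6K^{20})\eta$, uniformly in $\boldsymbol\pi$. We may therefore choose $1/\eta=\widetilde O(n^6K^{20}/\varepsilon)$ so that the error is at most $\varepsilon$ and $\delta<1$.

Since $m=\widetilde O(nK^4)$, the number of measurements over all arms is at most
$$n\big(O(nK\Lambda^2)+nm\cdot O(S^2\Lambda^2)+d\big)=\widetilde O(n^3K^6).$$
Let $\alpha'$ be $\alpha$ divided by this budget. Stop with an arbitrary output if the budget is exceeded or a step is undefined; neither happens when all measurements are valid. A union bound gives the success probability. The number of rounds is $\widetilde O(n^3K^6\eta^{-2})=\widetilde O(n^{15}K^{46}\varepsilon^{-2})$. ∎

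**Proof of Corollary 1.** Equations (1) and (2) hold for any mixing distribution. The number of types entered only through $J$ in Proposition 3 and $R$ in Proposition 4. Take $J=\lceil2X/\sigma_0\rceil$, so that bisection stops only at a length of at most $\sigma_0$.

For the rank, cut $[0,1]^q$ into $\lceil2/\sigma_0\rceil^q$ equal cubes. Consider an entry of a one-type Gram matrix as a function of one $\kappa_j$, with the others real. On the disc of a cube's side, each $s_b/\sigma$ has imaginary part at most 1 in absolute value. The entry is therefore analytic and bounded by 1 there. By (F2), interpolating in the $q$ variables successively has error at most $qN^q\eta$.

Integrating over the population approximates $\Gamma(\sigma)$ by a signed combination of $K'=K(N\lceil2/\sigma_0\rceil)^q$ one-type matrices, with total absolute weight at most $N^q$. By Step 1 of the proof of Proposition 4, $\Gamma(\sigma)$ is within $(q+1)N^q\eta$ of a matrix of rank at most $K'N^2$. Use this value for $R$, and replace the tolerance $3N\eta$ by $(q+3)N^q\eta$. The rest of the proof is unchanged. ∎

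### A.2. Results in Section 3

**Proof of Theorem 3.** Replacing each $\pi_a$ by $\min(\pi_a,\theta_a)$ cannot decrease $V$. An agent who chose an arm with $\pi_a\le\theta_a$ still chooses it. Every other agent gave the principal a negative net reward and now gives a nonnegative one. By continuity, the supremum of $V$ is therefore attained in $[0,1]^n$.

If $\varepsilon\ge1/2$, the regret is at most $T$, which satisfies the claim. Otherwise, in step 2 the targeted arm is chosen with probability at least $1/2$. Standard concentration and Theorem 2 show that, with probability $1-O(1/T)$, all $\hat\theta_a$ and $\hat p_a$ have error at most $\varepsilon$. On this event $|\hat V-V|\le(n+1)\varepsilon$ on $[0,1]^n$, so each committed round has regret at most $(2n+3)\varepsilon$.

Every round has regret $\widetilde O(1)$. The total is therefore
$$\widetilde O\big(n^{15}K^{46}\varepsilon^{-2}+n\varepsilon T\big)=\widetilde O\big(n^{17/3}K^{46/3}T^{2/3}\big).\qquad∎$$

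### A.3. Results in Section 4

**Proof of Theorem 4.** Constants in this proof may depend on $L$, and $q$ is large. The principal's rewards are deterministic.

*Prices.* There is a default arm $0$ with $\theta_0=0$. The other arms, called items, have $\theta_b=1$. They are $P_{s,j}$ and $\bar P_{s,j}$, for $s\in[L]$ and $j\in[q]$, and one more item $\star$.

A type with values $v_b\in[0,2]$ has rewards $r_0=1$ and $r_b=v_b/2$. Unspecified values are zero. Define prices $z_b=2(1-\pi_b+\pi_0)$, and put $z_0=v_0=0$. A type chooses $b$ with probability proportional to $e^{(v_b-z_b)/(2\sigma)}$, and
$$V(\boldsymbol\pi)=\tfrac12\,\mathbb E[z_{\text{chosen}}]-\pi_0.$$

*The base population.* Form a graph on the items with edges $P_{s,j}\bar P_{s,j}$, edges $P_{s,j}P_{s,j'}$ for $j\ne j'$, and a loop at $\star$. Let $E$ be its edge set. Give each $P_{s,j}$ weight $\gamma_b=2$ and every other item weight $\gamma_b=1$. The maximum weight of an independent set is $L(q+1)$. It is attained exactly by the sets
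$$I_{\mathbf x}=\{P_{s,x_s}:s\in[L]\}\cup\{\bar P_{s,j}:s\in[L],\ j\ne x_s\},\qquad\mathbf x\in[q]^L.$$

Put $\epsilon=(2q)^{-L}$. The base population has the following types, with unnormalized weights.

- For each item $b$, a *vertex type* values $b$ at 2 and has weight $\gamma_b$.
- For each edge, an *edge type* values its ends at 1 and has weight 4.
- An *idle type* values nothing and has weight 2.
- For each $(s,j)$, a *buffer type* values $P_{s,j}$ and $\bar P_{s,j}$ at $3/2$ and has weight $2^L\epsilon$.

The total weight is $M=\Theta(q^2)$. Put $\rho=1/(10(L+2))$ and $\kappa=\rho/(4M)$. Then $e^{-\kappa/(2\sigma)}=e^{-\Omega(q)}$.

*Nearly optimal prices.* Any type's expected payment is at most
$$\max\{z_b:z_b\le v_b+\kappa\}+\kappa,\tag{4}$$
where the maximum includes arm $0$. Indeed, the remaining arms contribute at most $n\sup_{u\ge\kappa}(2+u)e^{-u/(2\sigma)}\le\kappa$.

Let $\mathcal D=\{b:z_b>1+\kappa\}$, and let $e(\mathcal D)$ count the edges with all ends in $\mathcal D$. Up to an additive $2\kappa$, (4) gives the following payment bounds. A vertex type pays at most 2 if its item is in $\mathcal D$, and at most 1 otherwise. An edge type pays at most 0 if its edge lies in $\mathcal D$, and at most 1 otherwise. The idle type pays at most 0, and a buffer type at most $3/2$. The buffer types have total weight $Lq^{1-L}=o(1)$. Hence the weighted revenue is at most
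$$\sum_b\gamma_b+\sum_{b\in\mathcal D}\gamma_b+4\big(|E|-e(\mathcal D)\big)+\rho.\tag{5}$$

Let $\Phi=\sum_b\gamma_b+L(q+1)+4|E|$. Deleting one vertex per internal edge makes $\mathcal D$ independent and loses weight at most $2e(\mathcal D)$. Thus (5) is at most $\Phi+\rho$, and it is at most $\Phi+\rho-1$ unless $\mathcal D$ is some $I_{\mathbf x}$. Conversely, with $\pi_0=0$, the prices $2-\kappa$ on $I_{\mathbf x}$ and $1-\kappa$ elsewhere earn at least $\Phi-\rho$.

Call $\boldsymbol\pi$ *good* if its one-round regret in the base population is at most $\rho/(2M)$. Its weighted revenue is then at least $\Phi-2\rho$. Hence $\mathcal D=I_{\mathbf x}$ for some $\mathbf x$, which we call the *pattern* of $\boldsymbol\pi$. The total slack in the payment bounds is at most $3\rho$. Applying (4) to each vertex type shows that prices are within $4\rho$ of 2 on $I_{\mathbf x}$ and within $4\rho$ of 1 elsewhere. Call these items *dear* and *cheap*, respectively. Each pair $\{P_{s,j},\bar P_{s,j}\}$ has exactly one cheap item, and $\star$ is cheap.

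*The alternative populations.* Fix $\mathbf y\in[q]^L$. There are $2^L$ ways to pick one item from each pair $\{P_{s,y_s},\bar P_{s,y_s}\}$. For each way, add a *list type* of weight $\epsilon$ that values its $s$-th item at $2-s/(L+2)$. The list $(P_{s,y_s})_s$ also values $\star$ at $1+1/(L+2)$, as a last entry.

Remove weight $2^{L-s}\epsilon$ from buffer $(s,y_s)$ for each $s$, and weight $\epsilon$ from the idle type. The total weight is unchanged. Denote the new choice probabilities by $p^{\mathbf y}$ and the base probabilities by $p$.

Consider a good $\boldsymbol\pi$ with pattern $\mathbf x$. Except with probability $e^{-\Omega(q)}$, a list type picks its first cheap entry, or the default if there is none. Likewise, a buffer type picks its cheap item, and the idle type picks the default. This holds because each of these choices wins by a margin of at least $1/(L+2)-8\rho=2\rho$.

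Exactly $2^{L-s}$ lists pick the cheap item of pair $(s,y_s)$, which replaces the removed buffer weight. Exactly one list has its first $L$ entries all dear. That list contains $\star$ if and only if $\mathbf x=\mathbf y$. So, up to $e^{-\Omega(q)}$:

- if $\mathbf x\ne\mathbf y$, then $p^{\mathbf y}(\boldsymbol\pi)=p(\boldsymbol\pi)$;
- if $\mathbf x=\mathbf y$, then probability $\epsilon/M$ moves from the default to $\star$.

By symmetry, the base population has an optimal incentive vector with pattern $\mathbf y$. In population $\mathbf y$, every good vector with another pattern therefore has regret at least
$$\frac{(1-4\rho)\epsilon}{2M}-e^{-\Omega(q)}\ge\frac{\epsilon}{3M}.\tag{6}$$

*Information.* At any prices, no type is more likely to choose item $b$ than its vertex type. No type is more likely to choose the default than the idle type. These types have weight at least 1 in every population, and the weight moved is $2^L\epsilon=T^{-1/3}$. Hence $|p_b-p^{\mathbf y}_b|\le T^{-1/3}p_b^{\mathbf y}$ for every arm, and
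$$\mathrm{KL}(p\,\|\,p^{\mathbf y})\le\sum_b\frac{(p_b-p_b^{\mathbf y})^2}{p^{\mathbf y}_b}\le T^{-1/3}\|p-p^{\mathbf y}\|_1.$$
This is always at most $2T^{-2/3}/M$. At good vectors whose pattern is not $\mathbf y$, it is $e^{-\Omega(q)}$.

If the base regret exceeds $\rho T^{2/3}/(2M)$, we are done. Otherwise, in the base population, the expected number of rounds that are not good is at most $T^{2/3}$. Choose $\mathbf y$ whose pattern is used in at most $T/q^L=T^{2/3}$ rounds in expectation. Call rounds of these two kinds *informative*.

By the chain rule, the divergence between the two laws of the history is at most $4/M+Te^{-\Omega(q)}=o(1)$. By Markov's inequality, at least half the rounds are uninformative with base probability $1-o(1)$. By Pinsker's inequality, this event has probability at least $1/2$ in population $\mathbf y$. By (6), the regret there is at least $T\epsilon/(12M)\ge T^{2/3}/q^3$.

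Finally, $n=2qL+2$ and $K=O(q^2)$. A guarantee $O((nK/\sigma)^CT^\beta)$ would force $9C+3L\beta\ge2L-3$ for every $L$. Hence $\beta\ge2/3$. ∎

**Proof of Proposition 5.** Arm $n$ has reward $1/2$, and each arm $b<n$ has reward $Y_b\in\{0,1\}$. In the base population, which has one type, $\mathbf Y$ is uniform. For each $\mathcal H\subseteq[n-1]$ of size $L$, population $\mathcal H$ conditions on $\sum_{b\in\mathcal H}Y_b$ being even. It is a mixture of $2^{L-1}$ types with independent coordinates. Its density relative to the base is $1+(-1)^{\sum_{b\in\mathcal H}Y_b}$.

Post incentive 2 on $\mathcal H\cup\{n\}$ and zero elsewhere. Arm $n$ is then chosen with probability $1/(2K)$ in the base population and $1/K$ in population $\mathcal H$. For a successful estimator, the two laws of the history must therefore have total variation distance at least $1/3$, for every $\mathcal H$.

For any $\boldsymbol\pi$ and $a$, the event that $a$ is chosen is a disjoint union of at most two subcubes, one for each value of $a$'s reward. The absolute Fourier coefficients of its indicator thus sum to at most 2. The coefficient at $\mathcal H$ is exactly the difference between the probabilities of the event in the two populations. So the one-round total variation distances sum to at most $n$ over all $\mathcal H$.

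Couple each population with the base round by round. After $t$ rounds, the distance between the histories is at most the expected sum of the one-round distances along the base trajectory. Summing over $\mathcal H$ gives $\frac13\binom{n-1}L\le nt$. ∎
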